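# Discrete Deep Feature Extraction: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz continuity, an energy bound, and a deformation sensitivity bound for discrete deep convolutional feature extractors form the main theorem of Wiatowski et al., 2016. This paper derives the first two from one induction at the root of the network, and the third from one point-wise inequality. The deformation bound needs a qualification. It holds, with the published constant, for every sampled cartoon function and every deformation if the edges of the underlying analog signal are kept a quarter of a sampling interval from the grid. This can always be arranged without changing the samples. For arbitrary edge positions the bound is false, and it fails for every non-constant feature extractor. We determine exactly for which edge distances and deformation sizes it is valid.

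## 1. Introduction

A deep convolutional neural network (DCNN) extracts features by alternating filters, non-linearities, and pooling. A basic theoretical question is how far these features can move when the input is perturbed or deformed.

For wavelet-modulus networks in continuous time, (Mallat, 2012, Prop. 2.5) showed that feature extraction does not increase distances. The proof has three steps: an inequality for one node of the network, its summation over all paths of a given length, and a telescoping sum over the lengths. This is the shortest earlier proof we know. The scheme was carried over to general filters, non-linearities, and pooling in (Wiatowski & Bölcskei, 2015). Layer-by-layer energy inequalities also underlie the extensions in (Balan et al., 2018; Zou et al., 2018; Getter, 2025).

Deformations were handled in (Wiatowski & Bölcskei, 2015) by *decoupling*: one bounds the change in the input and then applies Lipschitz continuity. The input bound for cartoon functions is due to (Grohs et al., 2016). It splits the error into three terms and uses separate lemmas for smooth functions and for indicator functions. For multiresolution spaces, (Nicola & Trapasso, 2021) showed that stability is governed by the ratio of deformation size to resolution.

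The discrete theory was developed along the same lines in (Wiatowski et al., 2016), cited below as [W]. Its main result is [W, Theorem 1].

**Contributions.** We give a short, self-contained proof of [W, Theorem 1], with a necessary correction to part iii). The whole proof is Appendix A.

- Parts i) and ii) are proved exactly as stated. Of Mallat's three steps we keep only the first, so layer energies, path summations, and telescoping are not needed.
- For part iii), one two-case inequality and a count of grid points replace the three-term splitting and both lemmas [W, Prop. D.1, Lemmas D.1 and D.2].
- Read as a claim about *every* analog signal behind the samples, part iii) is false, so we cannot prove it in that form. We disprove it and find the exact range of validity of the published inequality. We know of no earlier correction.

The one-node inequality is Mallat's, and so is the view of the network as an iterated non-expansive map. Our induction is a direct way of making that view a proof. Estimates that work backward from the outputs also appear, for example networks, in (Balan et al., 2018, Sec. 4). We use decoupling unchanged. We also use the observation, from (Grohs et al., 2016) and [W], that only points near an edge can be moved across it.

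**Notation.** $H_N$ is the space of $N$-periodic sequences $f:\mathbb Z\to\mathbb C$, and $I_N:=\{0,\dots,N-1\}$. The norms $\|f\|_1$ and $\|f\|_2$ are taken over one period, and $(f*g)[n]:=\sum_{k\in I_N}f[k]g[n-k]$. The unit impulse at $m\in I_N$ is $\delta_m\in H_N$. The sampling grid is $G_N:=\{n/N \mid n\in I_N\}$. For functions on $\mathbb R$, $\|\cdot\|_\infty$ is the supremum norm.

## 2. The basic building block

The setting is that of [W]. The $d$-th *module* $(\Psi_d,\rho_d,P_d)$ acts on $H_{N_d}$ and has three components.

**Convolutional transform.** The set $\Psi_d\subseteq H_{N_d}$ consists of finitely many filters $g_\lambda$, $\lambda\in\Lambda_d$, and an output-generating atom $\chi_{d-1}$. As in [W, Sec. 3], its Bessel bound $B_d$ covers both:
$$
\|u*\chi_{d-1}\|_2^2+\sum_{\lambda\in\Lambda_d}\|u*g_\lambda\|_2^2\le B_d\|u\|_2^2,\qquad u\in H_{N_d}. \tag{1}
$$

**Non-linearity.** The map $\rho_d:\mathbb C\to\mathbb C$ is $L_d$-Lipschitz and is applied point-wise.

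**Pooling operator.** The map $P_d:H_{N_d}\to H_{N_{d+1}}$ is $R_d$-Lipschitz with respect to $\|\cdot\|_2$.

## 3. The network architecture

**Definition 1.** Let $\Omega=((\Psi_d,\rho_d,P_d))_{1\le d\le D}$ be a sequence of modules. For $\lambda\in\Lambda_d$, and for a path $q=(\lambda_1,\dots,\lambda_d)\in\Lambda_1^d:=\Lambda_1\times\dots\times\Lambda_d$, put
$$
U_d[\lambda]f:=P_d(\rho_d(f*g_\lambda)),\qquad U[q]:=U_d[\lambda_d]\cdots U_1[\lambda_1]. \tag{2}
$$
The set $\Lambda_1^0$ contains only the empty path, which acts as the identity. The features of layer $d$ and the full feature vector are
$$
\Phi^d_\Omega(f):=\big((U[q]f)*\chi_d\big)_{q\in\Lambda_1^d},\qquad \Phi_\Omega(f):=\big(\Phi_\Omega^d(f)\big)_{0\le d\le D-1}. \tag{3}
$$
For a family of signals, $|||\cdot|||^2$ is the sum of their squared $2$-norms.

We allow $D=0$, in which case the feature vector is empty and has norm zero. For $D\ge1$, let $\Omega'$ be $\Omega$ without its first module. Grouping the non-empty paths by their first index gives
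$$
\Phi_\Omega(f)=\Big(f*\chi_0,\ \big(\Phi_{\Omega'}(U_1[\lambda]f)\big)_{\lambda\in\Lambda_1}\Big). \tag{4}
$$
From now on we write $N:=N_1$.

## 4. Sampled cartoon functions

Cartoon functions (Donoho, 2001) model signals that are regular away from a few edges. We use the version in [W, Sec. 4].

**Definition 2.** A *cartoon function of variation* $K>0$ is a function $c=c_1+\mathbb 1_{[a,b]}c_2$, where $[a,b]\subseteq[0,1]$, the functions $c_1,c_2:\mathbb R\to\mathbb C$ are $K$-Lipschitz, and $\|c_2\|_\infty\le K$. We regard the decomposition as part of the data, and define the *clearance* of $c$ as
$$
\gamma:=\operatorname{dist}(\{a,b\},G_N).
$$
The class $\mathcal C^{N,K}_{\mathrm{CART}}$ consists of the signals $f[n]=c(n/N)$, $n\in I_N$, obtained from such functions with $\gamma>0$. We call $c$ a *representative* of $f$.

For $\tau:\mathbb R\to[-1,1]$, the deformed signal is
$$
(F_\tau f)[n]:=c\big(n/N-\tau(n/N)\big),\qquad n\in I_N. \tag{5}
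$$
This is the notation of [W]. Note that $F_\tau f$ depends on the representative $c$, since the samples do not reveal where an edge lies between two grid points.

## 5. Analytical results

### 5.1. Global properties

**Theorem 1.** *Suppose that the module-sequence $\Omega$ satisfies*
$$
\max\{B_d,\,B_dR_d^2L_d^2\}\le1,\qquad 1\le d\le D. \tag{6}
$$

*i) For all $f,h\in H_N$,*
$$
|||\Phi_\Omega(f)-\Phi_\Omega(h)|||\le\|f-h\|_2. \tag{7}
$$

*ii) If $\rho_d(0)=0$ and $P_d(0)=0$ for $1\le d\le D-1$, then for all $f\in H_N$,*
$$
|||\Phi_\Omega(f)|||\le\|f\|_2. \tag{8}
$$

*iii) Let $K>0$ and $f\in\mathcal C^{N,K}_{\mathrm{CART}}$, and fix any representative, of clearance $\gamma$. For every $\tau:\mathbb R\to[-1,1]$,*
$$
|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\le K\big(8N\|\tau\|_\infty+2\big)^{1/2}. \tag{9}
$$
*Unless $\gamma\le\|\tau\|_\infty<\frac1{4N}$, we also have*
$$
|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\le4KN^{1/2}\|\tau\|_\infty^{1/2}. \tag{10}
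$$
*Every $f\in\mathcal C^{N,K}_{\mathrm{CART}}$ has a representative with $\gamma\ge\frac1{4N}$, and for such a representative (10) holds for all $\tau$.*

*Proof.* The proof is given in Appendix A. ∎

In [W], the bound (10) is asserted under the sole condition $\gamma>0$. That condition is not enough.

**Remark 1 (a counterexample).** Take $D=1$, $\chi_0=\delta_0$, a single filter $g=0$, and the identity for $\rho_1$ and $P_1$. This *identity network* satisfies (6) with $B_1=L_1=R_1=1$, and $\Phi_\Omega(f)=f$. Let
$$
t=\tfrac1{64N},\qquad c=\mathbb 1_{[t,2t]},\qquad K=1,\qquad \tau\equiv-t.
$$
Then $\gamma>0$, $f=0$, and $F_\tau f=\delta_0$, so (10) would read $1\le\frac12$.

The faulty step is in the proof of [W, Lemma D.2]. There the number of grid points at distance less than $\|\tau\|_\infty$ from $a$ or $b$ is bounded by $4N\|\tau\|_\infty$. An arbitrarily short open interval can, however, contain a grid point.

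The failure is not peculiar to the identity network, and no change of constant or exponent removes it.

**Proposition 1.** *Let $\Phi$ map $H_N$ into a normed space. Suppose that for every $K>0$ there is a function $\omega_K$, with $\omega_K(t)\to0$ as $t\downarrow0$, such that*
$$
|||\Phi(F_\tau f)-\Phi(f)|||\le\omega_K(\|\tau\|_\infty)
$$
*for all $f\in\mathcal C^{N,K}_{\mathrm{CART}}$, all representatives of $f$, and all constant $\tau$. Then $\Phi$ is constant.*

*Proof.* The proof is given in Appendix B. ∎

Since only constant $\tau$ are involved, the translation sensitivity bound of [W, Sec. 5.1] needs a qualification as well.

The threshold $\frac1{4N}$ in Theorem 1 keeps the arithmetic short. The same point-wise inequality, used without rounding, gives the optimal threshold
$$
t_N:=\frac{1}{4N-1+\sqrt{16N^2-10N+4}}\in\Big(\frac1{8N},\frac1{6N}\Big). \tag{11}
$$

**Proposition 2.** *Let $N\ge2$ and $K>0$.*

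*i) In the setting of Theorem 1 iii), the bound (10) holds unless $\gamma\le\|\tau\|_\infty<t_N$.*

*ii) Whenever $0<\gamma\le t<t_N$, there are a cartoon function of variation $K$ and clearance $\gamma$, and a deformation with $\|\tau\|_\infty=t$, for which the identity network violates (10).*

*Proof.* The proof is given in Appendix C. ∎

Thus, for $N\geq 2$, the published inequality is proved for every pair $(\gamma,\|\tau\|_\infty)$ for which it holds as a general statement.

### 5.2. Local properties

The recursion (4) also gives the layer-wise bounds of [W, Theorem 2 i)–iii)], with the same correction to the deformation bound.

**Theorem 2.** *Let $\Omega$ be any module-sequence, not necessarily satisfying (6). For $0\le d\le D-1$, put*
$$
L_\Omega^d:=\|\chi_d\|_1\prod_{k=1}^dB_k^{1/2}L_kR_k.
$$
*Then statements i)–iii) of Theorem 1 hold with $\Phi^d_\Omega$ in place of $\Phi_\Omega$, and with the right-hand sides of (7)–(10) multiplied by $L^d_\Omega$. In ii), it suffices that $\rho_k(0)=0$ and $P_k(0)=0$ for $k\le d$.*

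*Proof.* The proof is given in Appendix D. ∎

## References

Balan, R., Singh, M., and Zou, D. Lipschitz properties for deep convolutional networks. *Contemporary Mathematics*, 706:129–151, 2018. arXiv:1701.05217.

Donoho, D. Sparse components of images and optimal atomic decompositions. *Constructive Approximation*, 17(3):353–382, 2001.

Getter, M. Digital implementations of deep feature extractors are intrinsically informative. In *Proc. SampTA*, 2025. arXiv:2502.15004.

Grohs, P., Wiatowski, T., and Bölcskei, H. Deep convolutional neural networks on cartoon functions. arXiv:1605.00031, 2016.

Mallat, S. Group invariant scattering. *Comm. Pure Appl. Math.*, 65(10):1331–1398, 2012. arXiv:1101.2286.

Nicola, F. and Trapasso, S. I. On the stability of deep convolutional neural networks under irregular or random deformations. arXiv:2104.11977, 2021. Later titled *Generalized moduli of continuity under irregular or random deformations via multiscale analysis*.

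Wiatowski, T. and Bölcskei, H. A mathematical theory of deep convolutional neural networks for feature extraction. arXiv:1512.06293, 2015.

[W] Wiatowski, T., Tschannen, M., Stanić, A., Grohs, P., and Bölcskei, H. Discrete deep feature extraction: A theory and new architectures. In *Proc. ICML*, PMLR 48:2149–2158, 2016. arXiv:1605.08283.

Zou, D., Balan, R., and Singh, M. On Lipschitz bounds of general convolutional neural networks. arXiv:1808.01415, 2018.

## A. Appendix: Proof of Theorem 1

**i)** We use induction on $D$, the case $D=0$ being trivial. Put $u:=f-h$. By (4) and the induction hypothesis for $\Omega'$,
$$
\begin{aligned}
|||\Phi_\Omega(f)-\Phi_\Omega(h)|||^2
&\le\|u*\chi_0\|_2^2+\sum_{\lambda\in\Lambda_1}\|U_1[\lambda]f-U_1[\lambda]h\|_2^2\\
&\le\|u*\chi_0\|_2^2+R_1^2L_1^2\sum_{\lambda\in\Lambda_1}\|u*g_\lambda\|_2^2\\
&\le\max\{1,R_1^2L_1^2\}\,B_1\|u\|_2^2\ \le\ \|u\|_2^2 .
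\end{aligned}
$$
The second line uses the Lipschitz properties of $P_1$ and $\rho_1$. The third uses (1) and (6).

**ii)** The hypothesis gives $U[q]0=0$ for all paths of length at most $D-1$, so $\Phi_\Omega(0)=0$. Take $h=0$ in (7).

**iii)** Put $t:=\|\tau\|_\infty\le1$. For $x\in G_N$ let $y:=x-\tau(x)$. Say that $x$ *crosses* if exactly one of $x,y$ lies in $[a,b]$, and let $M$ be the number of crossing grid points.

Between $x$ and $y$, the term $c_1$ changes by at most $Kt$. The term $\mathbb 1_{[a,b]}c_2$ changes by at most $K$ if $x$ crosses, and by at most $Kt$ otherwise. Hence
$$
|c(y)-c(x)|\le
\begin{cases}
K(1+t)&\text{if $x$ crosses},\\
2Kt&\text{otherwise}.
\end{cases} \tag{A.1}
$$
Square and sum over $G_N$, using $(1+t)^2\le1+4t$ and $(2t)^2\le4t$. Together with (7), this gives
$$
|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||^2\le\|F_\tau f-f\|_2^2\le K^2(4Nt+M). \tag{A.2}
$$

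A crossing point lies within distance $t$ of $a$ or $b$. If $t<\gamma$, then $M=0$ and (10) follows. In all cases $M\le2(2Nt+1)$, which gives (9). If $t\ge\frac1{4N}$, then $8Nt+2\le16Nt$, so (9) implies (10).

For the last assertion, choose integers $0\le k\le l\le N-1$ with $k<Na\le k+1$ and $l<Nb\le l+1$. Since $a,b\notin G_N$, the grid points in $[a,b]$ are the $n/N$ with $k<n\le l$. Replacing $[a,b]$ by $\big[\frac{k+1/4}{N},\frac{l+3/4}{N}\big]$ therefore leaves $f$ and $K$ unchanged and gives clearance $\frac1{4N}$. ∎

## B. Appendix: Proof of Proposition 1

Fix $f\in H_N$, $m\in I_N$, and $z\in\mathbb C$. Let $c_1$ equal $f[n]$ on $\big[\frac nN,\frac{n+1/2}{N}\big]$ for each $n\in\mathbb Z$, and interpolate linearly in between. Let $c_2\equiv z$. Choose $K>0$ at least as large as $|z|$ and the Lipschitz constant of $c_1$.

For $0<t<\frac1{2N}$, take
$$
[a,b]=\Big[\frac mN+t,\ \frac mN+2t\Big],\qquad \tau\equiv-t.
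$$
This interval contains no grid point, so $c=c_1+\mathbb 1_{[a,b]}c_2$ is a representative of $f\in\mathcal C^{N,K}_{\mathrm{CART}}$. The displaced point $n/N+t$ lies in $[a,b]$ exactly when $n=m$, and $c_1(n/N+t)=f[n]$. Hence $F_\tau f=f+z\delta_m$, and
$$
|||\Phi(f+z\delta_m)-\Phi(f)|||\le\omega_K(t).
$$
Neither $K$ nor the left-hand side depends on $t$. Letting $t\downarrow0$ gives $\Phi(f+z\delta_m)=\Phi(f)$. Changing one sample thus never changes $\Phi$, so $\Phi$ is constant. ∎

## C. Appendix: Proof of Proposition 2

The polynomial
$$
p(t):=(2N-3)t^2-(8N-2)t+1
$$
is strictly decreasing on $[0,1]$ and vanishes at $t_N$. The inclusion in (11) follows from $(2N+1)^2<16N^2-10N+4<(4N)^2$.

**i)** By Theorem 1, only the case $t_N\le t<\frac1{4N}$ remains, where $t=\|\tau\|_\infty$. Each edge is then within distance $t$ of at most one grid point, so $M\le2$. Since $1+t\ge2t$, the inequality (A.1) gives
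$$
\|F_\tau f-f\|_2^2\le K^2\big(2(1+t)^2+4(N-2)t^2\big)=K^2\big(16Nt+2p(t)\big). \tag{C.1}
$$
Here $p(t)\le0$, so (7) yields (10).

**ii)** Now $p(t)>0$, so it suffices to attain equality in (C.1). Put $x^*:=\frac{N-1}N$ and
$$
[a,b]:=[\gamma,\,x^*-\gamma],\qquad c_1(x):=K\min\{\operatorname{dist}(x,G_N),\,t\},\qquad c_2:=K(1-t)+c_1.
$$
Both functions are $K$-Lipschitz and $0\le c_2\le K$. The clearance is $\gamma$, because $\gamma\le t<\frac1{6N}$.

Take any $\tau:\mathbb R\to[-t,t]$ with $\tau(0)=-t$ and $\tau=t$ at the other grid points. Every displaced grid point $y$ lies in $[t,x^*-t]\subseteq[a,b]$ and has distance $t$ from $G_N$. Therefore $c(y)=K(1+t)$.

On the grid itself, $c$ vanishes at $0$ and $x^*$, and equals $K(1-t)$ at the remaining $N-2$ points. So $F_\tau f-f$ has two entries equal to $K(1+t)$ and $N-2$ entries equal to $2Kt$. This is equality in (C.1). ∎

## D. Appendix: Proof of Theorem 2

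Put $u:=f-h$. We prove i) by induction on $d$, for all module-sequences at once.

For $d=0$, the signal $u*\chi_0$ is a combination of translates of $u$ with coefficients $\chi_0[k]$. Hence $\|u*\chi_0\|_2\le\|\chi_0\|_1\|u\|_2$.

For $d\ge1$, the $d$-th layer of (4) reads $\Phi_\Omega^d(f)=\big(\Phi_{\Omega'}^{d-1}(U_1[\lambda]f)\big)_{\lambda\in\Lambda_1}$. The induction hypothesis and (1) give
$$
|||\Phi^d_\Omega(f)-\Phi^d_\Omega(h)|||^2\le(L_{\Omega'}^{d-1})^2R_1^2L_1^2\sum_{\lambda\in\Lambda_1}\|u*g_\lambda\|_2^2\le(L_\Omega^d)^2\|u\|_2^2 .
$$

Part ii) is the case $h=0$, since its hypothesis gives $\Phi^d_\Omega(0)=0$. Part iii) follows by taking $h=F_\tau f$ and using the second inequality in (A.2), together with the bounds on $M$ that follow it. Neither of these involves the network. ∎
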